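# Root-Exponential Sample Size of Residual Minimization using Two-Layer Arctan Networks for Fractional Laplacians of Order Between One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many collocation points discrete residual minimization needs for $(-\Delta)^{\alpha/2}$, $1<\alpha<2$, on a bounded $C^2$ domain. The feasible solutions are two-layer networks with $n$ neurons, $\ell^1$-bounded outer weights and unrestricted inner weights. For arctan and tanh networks and any $e^{o(\sqrt n)}$ interior points, we construct quasi-minimizers that converge to a wrong function. For arctan this is sharp: with $e^{C\sqrt n}$ uniformly sampled interior points and suitably sampled exterior points, the training loss controls the $L^2$ error up to a vanishing sampling term. For tanh, $e^{Cn\log(n+1)}$ interior points suffice. These estimates hold although the discrete loss does not control the continuous loss.

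## 1. Introduction

Residual minimization (RM), known for neural networks as the PINN method, evaluates the residual of an equation at finitely many points. Shin, Zhang and Karniadakis (2023) derive its convergence for linear problems from stability, existence of a solution, and *compatibility* of the networks with the points. Compatibility means either a discrete norm relation, or a uniform bound on the residuals together with vanishing Rademacher complexity. Both conditions let the discrete loss control the continuous loss. The authors regard compatibility as their most important assumption for discrete RM. Their framework covers differential operators and also the fractional Laplacian of order $1<\alpha<2$.

We ask how far this assumption can be relaxed. For differential operators, steep neurons placed between the points are invisible to the loss (Doumèche, Biau and Boyer, 2025). For the fractional Laplacian, a steep neuron leaves a residual of size $\operatorname{dist}^{-\alpha}$ around its hyperplane, and the samples detect it. An invisible profile is the fundamental solution $|t|^{\alpha-1}$, which a network can only approximate. The question thus becomes quantitative.

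We make three contributions. *First*, we show that $O(\log^2M_r)$ neurons can hide the residual of any smooth compactly supported function from any $M_r$ interior points, to any fixed accuracy (Theorem 3.1). *Second*, we show that $c\log^2M_r$ arctan neurons cannot do so for random points. This gives a posteriori and a priori estimates with no restriction on the inner weights (Theorem 5.1). *Third*, we obtain convergence on a class for which compatibility fails, and identify the sample size it requires (Theorem 5.2).

The table lists the numbers of interior points for which a vanishing training loss does or does not force convergence, for $n$ neurons with $\ell^1$-bounded outer weights. The first and last rows are simpler and are included for comparison (Remark 5.3).

| Order | Activation | Insufficient | Sufficient |
|---|---|---|---|
| $0<\alpha<1$ | arctan, tanh | not studied | $(n+1)^C$ |
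| $1<\alpha<2$ | arctan | $e^{o(\sqrt n)}$ | $e^{C\sqrt n}$ |
| $1<\alpha<2$ | tanh | $e^{o(\sqrt n)}$ | $e^{Cn\log(n+1)}$ |
| $\alpha=2$ | arctan, tanh | every number | none |

### 1.1 Assumptions

We assume that (a) the domain is bounded and $C^2$, the source is Lipschitz, and the exterior datum is bounded; (b) the operator has no lower-order terms and is evaluated exactly; and (c) the outer weights are bounded in $\ell^1$. For the error estimates only, we assume that (d) the points are independent, uniform in the domain, and have an exterior density satisfying (2.2) below.

### 1.2 Limitations and remarks

Our bounds match for arctan but not for tanh. The lower bound concerns the existence of bad quasi-minimizers. It does not say that a particular optimizer finds them. Constants and the exponent of the sampling error depend on the dimension. We do not treat $\alpha=1$.

Later analyses enforce compatibility through bounded weights (De Ryck and Mishra, 2022), regularization (Doumèche et al., 2025), or Bernstein inequalities imposed on the residual (Ling, Ma and Sun, 2026). The closest negative results are those of Doumèche et al. (2025) and Langer (2026), both for local operators. Fractional PINNs were introduced by Pang, Lu and Karniadakis (2019), and Abdo et al. (2026) analyze them for fractional powers of the Dirichlet Laplacian. For the integral fractional Laplacian, we know of no earlier estimate with unrestricted inner weights, and of no superpolynomial lower bound on the sample size.

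Several ideas come from elsewhere. Geometrically spaced scales, root-exponential rates, and the logarithmic integral in Appendix A go back to Newman's (1964) work on rational approximation of $|x|$. Building such approximations by the trapezoidal rule is classical (Trefethen and Weideman, 2014). We discretize ridge representations by sampling, as in Barron (1993). Changing a test function while preserving its pairing with the trial functions is the idea of Fortin (1977).

## 2. Mathematical Setup and Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded $C^2$ domain and $\Gamma=\mathbb R^d\setminus\Omega$. Fix $1<\alpha<2$ and put $\beta=\alpha-1$. We consider

$$Au=f\ \text{ in }\Omega,\qquad u=g\ \text{ in }\Gamma,\tag{2.1}$$

where $f$ is Lipschitz, $g$ is bounded and Borel, and

$$Av(x)=\frac{c_{d,\alpha}}2\int_{\mathbb R^d}\frac{2v(x)-v(x+y)-v(x-y)}{|y|^{d+\alpha}}\,dy$$

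has symbol $|\xi|^\alpha$. Fix a probability density $\rho_b$ on $\Gamma$ such that, for some $c_b>0$,

$$\rho_b(y)\ge c_b\operatorname{dist}(y,\Omega)^{-\alpha/2}\big(1+\operatorname{dist}(y,\Omega)\big)^{-d-\alpha/2}\quad\text{a.e.}\tag{2.2}$$

The right side is integrable, so such densities exist. Constants $c,C>0$ depend only on $\Omega,\alpha,c_b$ unless indicated. Hölder and Lipschitz norms include the supremum norm.

### 2.1 Solution of the problem and norm relations

Let $\mathcal G$ and $\mathcal P$ be the Green and Poisson operators of $A$ in $\Omega$, with kernels $G$ and $P$. The solution of (2.1) is $u^*=\mathcal Gf+\mathcal Pg$. We use the following known facts.

**(F1)** The kernel $G$ is symmetric and nonnegative, and $P(x,y)=c_{d,\alpha}\int_\Omega G(x,z)|z-y|^{-d-\alpha}dz$ is a probability density in $y\in\Gamma$. For $v\in C_b^2(\mathbb R^d)$, we have $v=\mathcal GAv+\mathcal Pv$ in $\Omega$. These are the Ikeda–Watanabe and Dynkin formulas; see Bogdan et al. (2009).

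**(F2)** Extended by zero, $\mathcal G\zeta$ satisfies $\|\mathcal G\zeta\|_{C^{0,\alpha/2}(\mathbb R^d)}\le C\|\zeta\|_{L^\infty(\Omega)}$ (Ros-Oton and Serra, 2014, Proposition 1.1).

In particular, $\mathcal G1\le C\operatorname{dist}(\cdot,\Gamma)^{\alpha/2}$. Hence

$$\int_\Omega P(x,y)\,dx=c_{d,\alpha}\int_\Omega\frac{\mathcal G1(z)}{|z-y|^{d+\alpha}}\,dz\le C\rho_b(y).$$

Schur's test and Jensen's inequality then give

$$\|\mathcal G\zeta\|_{L^2(\Omega)}\le C\|\zeta\|_{L^2(\Omega)},\qquad\|\mathcal Pw\|_{L^2(\Omega)}\le C\|w\|_{L^2_{\rho_b}(\Gamma)}.\tag{2.3}$$

### 2.2 Loss functionals

For points $x_i^r\in\Omega$ and $x_i^b\in\Gamma$, the discrete loss is

$$\mathcal J^M(v)=\frac1{M_r}\sum_{i=1}^{M_r}(Av-f)^2(x_i^r)+\frac1{M_b}\sum_{i=1}^{M_b}(v-g)^2(x_i^b).$$

By *random points* we mean independent samples, uniform in $\Omega$ and with density $\rho_b$ in $\Gamma$. The continuous loss is then $\mathcal J(v)=\mathbb E\,\mathcal J^M(v)$. A sequence of quasi-minimizers is one whose loss exceeds the infimum by an amount tending to zero.

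### 2.3 Two-layer neural networks

For $\sigma\in\{\arctan,\tanh\}$, let

$$\mathfrak N_{n,R}=\Big\{\sum_{j=1}^na_j\sigma(w_j\cdot x+b_j):\ \sum_j|a_j|\le R,\ w_j\in\mathbb R^d,\ b_j\in\mathbb R\Big\}.$$

Set $\ell(n)=\sqrt n$ for arctan and $\ell(n)=n\log(n+1)$ for tanh.

Write $A_1$ for the one-dimensional operator. Integrating out the transverse variables gives $A[s(w\cdot x+b)]=|w|^\alpha(A_1s)(w\cdot x+b)$. Moreover,

$$|(A_1\sigma)^{(k)}(t)|\le C(1+|t|)^{-\alpha-k},\qquad k=0,1.\tag{2.4}$$

To see this for $|t|\ge2$, split the integral for $A_1\sigma^{(k)}$ at $|y|=|t|/2$. In the inner part use $|\sigma^{(k+2)}|\le C|t|^{-k-3}$. In the outer part use $\sigma\in L^\infty$ for $k=0$, and $\sigma'\in L^1$, $\sigma'(t)\le Ct^{-2}$ for $k=1$.

We also need the operator

$$T\chi(t)=\frac{c_{1,\alpha}}\alpha\int_0^\infty\frac{\chi(t+u)-\chi(t-u)}{u^\alpha}\,du,$$

whose symbol is $i\operatorname{sgn}(\xi)|\xi|^\beta$. If $s(t)=\sigma((t-t_0)/\delta)$ with $\delta>0$, integration by parts gives $A_1s=-Ts'$. By Fubini's theorem, for $\beta<\kappa\le1$,

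$$\int_{\mathbb R}(A_1s)\chi=\int_{\mathbb R}s'\,T\chi,\qquad\Big|\int_{\mathbb R}(A_1s)\chi\Big|\le C_\kappa\|\chi\|_{C^{0,\kappa}},\tag{2.5}$$

uniformly in $t_0$ and $\delta$.

**Remark 2.1 (Compatibility fails).** Let $v=R\sigma((x_1-b)/\delta)$, where the hyperplane $x_1=b$ meets $\Omega$ and misses the interior points. As $\delta\to0$, the loss $\mathcal J^M(v)$ stays bounded by (2.4), while $\|Av\|_{L^2(\Omega)}$ grows like $\delta^{1/2-\alpha}$. Thus neither the discrete norm relation nor a uniform law of large numbers for the loss holds, even on $\mathfrak N_{1,R}$.

## 3. A Lower Bound on the Sample Size

**Theorem 3.1 (Counterexample).** *Let $\sigma\in\{\arctan,\tanh\}$ and $U\in C_c^\infty(\Omega)$. There is $R_U<\infty$ with the following property. For every $\epsilon>0$ there is $C_{U,\epsilon}$ such that, for any $M_r\ge2$ points $x_i^r\in\Omega$, some $v\in\mathfrak N_{n,R_U}$ with $n\le C_{U,\epsilon}\log^2M_r$ satisfies*

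$$\|v-U\|_{L^\infty(\mathbb R^d)}\le\epsilon,\qquad\max_i|Av(x_i^r)|\le\epsilon.$$

*Its inner weights satisfy $|w_j|\le C_{U,\epsilon}M_r^4$. For $f=g=0$ and any exterior points, $\mathcal J^M(v)\le2\epsilon^2$.*

The building block is a profile whose residual is a point mass plus a regular function.

**Lemma 3.2.** *There exist an even, continuous $\Phi\in L^1(\mathbb R)$, decreasing to zero on $[0,\infty)$, a bounded Lipschitz function $m\in L^1(\mathbb R)$, and $\lambda\ne0$ such that*

$$A_1\Phi=\lambda\boldsymbol\delta-m,$$

*where $\boldsymbol\delta$ is the Dirac mass. For each $N\ge1$ there is a network $\Phi_N$ with $2N$ neurons, outer weights of $\ell^1$ norm at most $C$, and inner weights at most $e^{\sqrt N}$, such that*

$$\|\Phi_N-\Phi\|_\infty\le\frac C{\sqrt N},\qquad|A_1\Phi_N(t)+m(t)|\le\frac C{\sqrt N}\quad\text{for }|t|\ge e^{-\sqrt N/4}.$$

*Proof.* Let $p(t)=\sigma(t+1)-\sigma(t-1)$ and $q=A_1p$. The function $p$ is even, positive and strictly decreasing on $[0,\infty)$. It is holomorphic near the closed double sector $|\arg(\pm t)|\le\pi/8$, where $|p^{(k)}(t)|\le C(1+|t|)^{-2-k}$ for $k\le2$. The formula

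$$q(t)=c_{1,\alpha}t^{-\alpha}\int_0^\infty\frac{2p(t)-p(t(1+u))-p(t(1-u))}{u^{1+\alpha}}\,du$$

continues $q$ holomorphically to $|\arg t|<\pi/8$. For $|t|\le1$, the numerator is at most $C\min(1,|t|^2u^2)$ in modulus. For $|t|\ge1$, splitting at $u=1/2$ bounds the integral by $C/|t|$. Hence $|q(t)|\le C(1+|t|)^{-1-\alpha}$ in this sector, and $tq'(t)$ is bounded on $\mathbb R$. Since $q$ is even and $\hat q=|\xi|^\alpha\hat p$, we have $\int_0^\infty q=0$.

Define

$$\Phi(t)=\int_1^\infty p(wt)w^{-\alpha}dw,\qquad m(t)=\int_0^1q(wt)\,dw.$$

For $t>0$ we have $m(t)=-t^{-1}\int_t^\infty q$, so $m\in L^1$. The other stated regularity properties of $\Phi$ and $m$ are immediate. Applying $A_1$ to the integral for $\Phi$ truncated at $w=W$ gives $Wm(Wt)-m(t)$. Letting $W\to\infty$ proves $A_1\Phi=\lambda\boldsymbol\delta-m$ with $\lambda=\int m$.

If $\lambda=0$, then $\Phi\in H^\alpha(\mathbb R)$, so $\Phi$ is Hölder continuous with an exponent larger than $\beta$. This contradicts

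$$\Phi(0)-\Phi(t)\ge\big(p(0)-p(1)\big)\int_{1/t}^\infty w^{-\alpha}dw=ct^\beta,\qquad0<t\le1.$$

Now put $\varrho=N^{-1/2}$ and

$$\Phi_N(t)=\varrho\sum_{l=0}^{N-1}e^{-\beta l\varrho}p(e^{l\varrho}t),\qquad\text{so that}\qquad A_1\Phi_N(t)=\varrho\sum_{l=0}^{N-1}e^{l\varrho}q(e^{l\varrho}t).$$

The first expression is a truncated Riemann sum for $\Phi(t)=\int_0^\infty e^{-\beta u}p(e^ut)\,du$. The integrand and its $u$-derivative are $O(e^{-\beta u})$ uniformly in $t$, which gives the first estimate.

For the second estimate, take $t>0$ and extend the second sum to all $l\in\mathbb Z$. The function $e^uq(e^ut)$ has integral zero. It is holomorphic and decays uniformly in the strip $|\operatorname{Im}u|<\pi/8$, with $L^1$ norm at most $C/t$ on horizontal lines. By Poisson summation, the full sum is $O(t^{-1}e^{-\sqrt N})$. The terms with $l<0$ form a Riemann sum equal to $m(t)+O(\varrho)$, uniformly in $t$. The terms with $l\ge N$ contribute $O(t^{-1-\alpha}e^{-\alpha\sqrt N})$. All three errors are $O(\varrho)$ for $t\ge e^{-\sqrt N/4}$. ∎

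*Proof of Theorem 3.1.* Fourier inversion gives $U(x)=\int_{S^{d-1}}U_\omega(\omega\cdot x)\,d\omega$, where

$$U_\omega(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat U(\xi\omega)|\xi|^{d-1}e^{i\xi t}d\xi.$$

Set $\nu_\omega=\lambda^{-1}A_1U_\omega$ and $V_\omega=U_\omega-\Phi*\nu_\omega$. Then $A_1V_\omega=m*\nu_\omega$. The Fourier transforms of $U_\omega$, $\nu_\omega$ and each of their derivatives are bounded in $H^1(\mathbb R)$, uniformly in $\omega$. These functions are therefore uniformly bounded in $L^1$, and hence also in $L^\infty$. The same follows for $V_\omega$ and its derivatives.

On $S^{d-1}\times\mathbb R$, define the finite signed measures

$$d\mu=\|\sigma'\|_{L^1}^{-1}V_\omega'(b)\,db\,d\omega,\qquad d\nu=\nu_\omega(b)\,db\,d\omega.$$

Integration by parts shows that $\|\sigma'\|_{L^1}^{-1}\int\sigma((t-b)/\delta)V_\omega'(b)\,db$ is the convolution of $V_\omega$ with an approximate identity. It converges to $V_\omega$ in $C_b^2$, uniformly in $\omega$, as $\delta\to0$. Fix $\delta$ so small that

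$$\begin{aligned}\sup_{x\in\mathbb R^d}&\Big|\int\sigma\Big(\frac{\omega\cdot x-b}\delta\Big)d\mu+\int\Phi(\omega\cdot x-b)\,d\nu-U(x)\Big|\le\frac\epsilon4,\\ \sup_{x\in\Omega}&\Big|\int\delta^{-\alpha}(A_1\sigma)\Big(\frac{\omega\cdot x-b}\delta\Big)d\mu-\int m(\omega\cdot x-b)\,d\nu\Big|\le\frac\epsilon4.\end{aligned}\tag{3.1}$$

Replace each of $\mu,\nu$ by $J$ signed atoms sampled from its normalized variation, with the same total weight. The law of large numbers holds uniformly in $x$ in both lines. In the first, the superlevel sets of the integrands are half-spaces or slabs in $(\omega,b)$, which form a VC class. In the second, the integrands are bounded and uniformly Lipschitz in $x$, and $\Omega$ is bounded. Thus some such atomic measures satisfy (3.1) with $\epsilon/2$. They do not depend on the collocation points.

Take $N=\lceil(4\log M_r+C')^2\rceil$. Move the offset $b$ of each atom of $\nu$ by at most $2M_re^{-\sqrt N/4}\le2e^{-C'/4}$, so that

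$$|\omega\cdot x_i^r-b|\ge e^{-\sqrt N/4}\quad\text{for every }i.$$

This is possible because the forbidden offsets have measure at most $2M_re^{-\sqrt N/4}$. Let $v$ be the sum of the two integrals in the first line of (3.1), with these atomic measures and with $\Phi_N$ in place of $\Phi$. If $C'=C'(U,\epsilon)$ is large, Lemma 3.2 and the uniform continuity of $\Phi$ and $m$ give both estimates. The network has $J+2JN$ neurons, outer weights of norm at most $R_U=\|\mu\|+C\|\nu\|$, and inner weights at most $\max(\delta^{-1},e^{\sqrt N})$. ∎

## 4. Test Functions that Avoid the Neurons

The samples do not control the residual very near the hyperplanes of the neurons. We therefore modify test functions so that they vanish there. This section is one-dimensional.

**Proposition 4.1.** *There is $C_0=C_0(\alpha)$ with the following property. Let $\sigma_j(t)=\sigma((t-t_j)/\delta_j)$, $1\le j\le n$, with arbitrary centers $t_j$ and widths $\delta_j>0$. Suppose that*

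$$L:=\log(1/\eta)\ge C_0\ell(n),\qquad h=\eta^{11}.$$

*Let $\varphi\in C_c^\infty(\mathbb R)$ be real, with $\|\varphi^{(k)}\|_\infty\le\eta^{-k}$ for $0\le k\le\eta^{-1/4}$. Then there is a Lipschitz function $\tilde\varphi$ that vanishes outside*

$$W=\{t:\operatorname{dist}(t,\operatorname{supp}\varphi)<\eta,\ \min_j|t-t_j|>h\}$$

*and satisfies*

$$\|\varphi-\tilde\varphi\|_{L^2}\le C\eta,\qquad\max_j\Big|\int(A_1\sigma_j)(\varphi-\tilde\varphi)\Big|\le C\eta.$$

We subtract from $\varphi$ narrow correctors that match its Taylor polynomials near the centers. The next lemma, proved in Appendix A, supplies them. We write $\mathbb C_+$ for the upper half-plane.

**Lemma 4.2 (Local corrector).** *Let $K\ge2$ and $N\ge0$ be integers, $\Lambda\ge2$, $r>0$, and $z_1,\dots,z_N\in\mathbb C_+$. Put*

$$Q=Q(K,N,\Lambda)=(K(N+1))^{CK}e^{CN/\log\Lambda}.$$

*There is $y\in[\Lambda r,\Lambda^2r]$ such that the following holds. Given numbers $|p_k|\le y^{-k}$, $0\le k<K$, there is a complex-valued $\psi\in C^K(\mathbb R)$ with $\psi^{(k)}(0)=p_k$ for $k<K$ and*

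$$|\psi^{(k)}(t)|\le Qy^{-k}(1+|t|/y)^{-K},\qquad0\le k\le K.\tag{4.1}$$

*Moreover, $T\psi$ has a continuous extension $F$ to $\overline{\mathbb C_+}$, holomorphic in $\mathbb C_+$, with $F(z_j)=0$ for all $j$ and*

$$|F(z)|\le Qy^{-\beta}\min(|z|/y,\ y/|z|)^K.\tag{4.2}$$

A corrector can be used only at a cluster of centers that is isolated from the other clusters. The following lemma organizes the centers accordingly.

**Lemma 4.3 (Grouping the centers).** *In the setting of Proposition 4.1, let $\mathcal C$ be a nonempty set of centers. There are integers $1\le S\le K\le\eta^{-1/4}$, $K\ge2$, numbers $N_s\ge0$ and $\Lambda_s\ge4n$ for $0\le s<S$, and radii with*

$$2h\le r_0,\qquad r_{s+1}=\Lambda_s^4r_s,\qquad r_S\le\eta^6,\qquad\Lambda_s^{-K}\le h^5,$$

*together with sets $D_s\subset X_s\subset\mathcal C$, such that $X_S=\emptyset$, the $D_s$ are disjoint, and the following hold.*

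1. *With $I_s=X_s+[-r_s,r_s]$, we have $\mathcal C+[-2h,2h]\subset I_0$ and $(X_s\setminus D_s)+[-r_s,r_s]\subset I_{s+1}$.*
2. *Each $x\in D_s$ has distance at least $2\Lambda_s^3r_s$ from the rest of $X_s$.*
3. *With $Q_s=Q(K,N_s,\Lambda_s)$, we have $\prod_s(1+nQ_s)\le\eta^{-1}$.*
4. *For arctan, each $x\in D_s$ has at most $N_s$ indices $j$ with $|t_j-x|<\Lambda_s^3r_s$.*
5. *For tanh, $S=1$, $N_0=0$ and $e^{-\Lambda_0}\le h^5$. No width lies in $[r_0/\Lambda_0,r_1)$, and no distance $|t_i-t_j|$ lies in $(r_0/2,r_1)$.*

*Proof.* For arctan, put $n_s=(3/4)^sn$ and let $S$ be the first index with $n_S<1$. Thus $S\le C\log(n+1)$. Set

$$r_0=2h,\quad X_0=\mathcal C,\quad\log\Lambda_s=\frac L{2(S-s)^2},\quad K=110S^2,\quad N_s=\frac{4n}{n_s}.$$

Then $\prod_s\Lambda_s\le\eta^{-1}$, and the stated bounds on $K$, $\Lambda_s$ and $r_s$ hold when $C_0$ is large.

Suppose that $\#X_s\le n_s$. Join two points of $X_s$ when their distance is less than $2\Lambda_s^3r_s$. Let $D_s$ consist of the isolated points that satisfy the bound in property 4. Form $X_{s+1}$ by choosing one point from each remaining component.

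At most $n_s/2$ components have more than one point. At most $n/N_s=n_s/4$ isolated points violate the bound, because their neighborhoods are disjoint. Hence $\#X_{s+1}\le n_{s+1}$, and $X_S$ is empty. Every component has diameter at most $2n\Lambda_s^3r_s\le r_{s+1}-r_s$. This proves properties 1, 2 and 4. Since $N_s\le4n(3/4)^{S-1-s}$,

$$\sum_s\log(1+nQ_s)\le C\log^4(n+1)+\frac{Cn}L\sum_{i\ge1}i^2\Big(\frac34\Big)^i\le L$$

when $L\ge C_0\sqrt n$. This proves property 3.

For tanh, take $S=1$, $N_0=0$, $K=165n$ and $\log\Lambda_0=L/(3n)$. There are at most $2n-1$ widths and gaps between consecutive centers. One of the $2n$ intervals $[2h\Lambda_0^{5i},2h\Lambda_0^{5i+5})$, $0\le i<2n$, contains none of them. Write it as $[r_0/\Lambda_0,r_1)$.

For large $C_0$, we have $\Lambda_0\ge\max(4n,55L)$ and $r_1\le2h\Lambda_0^{10n}\le\eta^6$. The centers thus form clusters of diameter at most $r_0/2$, separated by at least $r_1$. Let $X_0=D_0$ contain one point from each cluster of $\mathcal C$. Finally, $\log(1+nQ_0)\le Cn\log(n+1)\le L$. ∎

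*Proof of Proposition 4.1.* Assume $\varphi\ne0$ and write $\mathrm d(t)=\operatorname{dist}(t,\operatorname{supp}\varphi)$. Choose $1\le i\le n+1$ such that no $\mathrm d(t_j)$ lies in $(i\eta^2,(i+1)\eta^2]$. Put

$$\mathcal C=\{t_j:\mathrm d(t_j)\le i\eta^2\},\qquad Z=\{t:\mathrm d(t)\ge(i+\tfrac12)\eta^2\}.$$

The set $Z$ contains the $2h$-neighborhoods of the other centers and of $\{\mathrm d\ge\eta\}$. Its distance from $\mathcal C$ is at least $\eta^2/2$. If $\mathcal C$ is empty, take $\tilde\varphi=\varphi$. Otherwise apply Lemma 4.3.

*Construction.* Put $B_S=1$ and $B_s=(1+nQ_s)B_{s+1}$. Starting from $\varphi_S=\varphi$, we construct functions $\varphi_s$ with

$$\|\varphi_s^{(k)}\|_\infty\le B_sr_s^{-k},\qquad k\le K.\tag{4.3}$$

For $x\in D_s$, apply Lemma 4.2 with $r=r_s$, $\Lambda=\Lambda_s$ and $p_k=\varphi_{s+1}^{(k)}(x)/B_{s+1}$. These values are admissible because $y\le r_{s+1}$. For arctan, prescribe the zeros $t_j-x+i\delta_j$ for the indices in property 4. For tanh, prescribe none.

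Multiply the resulting functions by $B_{s+1}$ and translate them to $x$, obtaining $\psi_x$ and $F_x$. They satisfy the translated bounds (4.1) and (4.2) with $Q$ replaced by $B_{s+1}Q_s\le1/(n\eta)$. Then

$$\varphi_s=\varphi_{s+1}-\sum_{x\in D_s}\psi_x$$

satisfies (4.3). The total correction $\Psi=\varphi-\varphi_0$ has at most $n$ terms, so

$$\|\Psi\|_{L^2}\le C\eta^{-1}r_S^{1/2}\le C\eta^2.\tag{4.4}$$

*Smallness near the centers.* Put $\varepsilon=h^4/\eta$ and let $k\in\{0,1\}$. For $x\in D_s$, Taylor's theorem gives

$$|(\varphi_{s+1}-\psi_x)^{(k)}|\le B_sy^{-K}r_s^{K-k}\le\varepsilon\quad\text{on }[x-r_s,x+r_s].$$

By (4.1), $|\psi_x^{(k)}|\le\varepsilon/n$ at distance at least $\Lambda_s^3r_s$ from $x$. This covers $Z$ and the intervals of radius $r_s$ around the other points of $X_s$. Property 1 and downward induction give $|\varphi_s^{(k)}|\le2(S-s)\varepsilon$ on $I_s\cup Z$. Consequently,

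$$|\varphi_0|+|\varphi_0'|\le h^3\quad\text{on }I_0\cup Z.\tag{4.5}$$

*Pairing with the neurons.* By (2.5), $\int(A_1\sigma_j)\psi_x=\int\sigma_j'F_x$. By (4.2), $|F_x(z)|\le\varepsilon/n$ whenever $|z-x|\le r_s$ or $|z-x|\ge\Lambda_s^3r_s$. Also $|F_x|\le h^{-5}\varepsilon/n$ everywhere.

For arctan, $\sigma_j'/\pi$ is the Poisson kernel of $\mathbb C_+$, so the integral equals $\pi F_x(t_j+i\delta_j)$. It vanishes for the indices in property 4 and has modulus at most $\pi\varepsilon/n$ for the others.

For tanh, first suppose $\delta_j<r_0/\Lambda_0$. Then $|F_x|\le\varepsilon/n$ on $|t-t_j|\le r_0/2$, and the mass of $\sigma_j'$ outside this interval is at most $4e^{-\Lambda_0}\le4h^5$. If instead $\delta_j\ge r_1$, shift the contour to $\operatorname{Im}z=\delta_j$. No pole is crossed. On the new contour, $|F_x|\le\varepsilon/n$ and $\int|\sigma_j'|\le C$.

In all cases, summing over the correctors gives

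$$\Big|\int(A_1\sigma_j)\Psi\Big|\le C\varepsilon.\tag{4.6}$$

*Cutoff.* Let $\theta=\min(1,h^{-1}\operatorname{dist}(\cdot,\mathbb R\setminus W))$ and $\tilde\varphi=\theta\operatorname{Re}\varphi_0$. Then

$$\varphi-\tilde\varphi=\operatorname{Re}\big(\Psi+(1-\theta)\varphi_0\big),\qquad\{\theta<1\}\subset I_0\cup Z.$$

By (4.5), $(1-\theta)\varphi_0$ has Lipschitz norm at most $Ch^2$. The pairing estimate follows from (2.5) and (4.6). The $L^2$ estimate follows from (4.4) and (4.5), since $|I_0|\le1$ and $\varphi_0=-\Psi$ on $Z$. ∎

## 5. Discrete Residual Minimization without Compatibility

### 5.1 Error estimates

**Theorem 5.1 (Error estimates).** *There are $\gamma,c,C,C_*>0$, depending only on $\Omega,\alpha,c_b$, with the following property. Suppose that $\|f\|_{C^{0,1}}\le R$, $\sup|g|\le R$, the points are random, and*

$$\log M_r\ge C_*\ell(n).$$

*(A posteriori estimate.) For $\vartheta\ge1$, with probability at least $1-e^{-c\sqrt{M_r}}-e^{-\vartheta}$, every $v\in\mathfrak N_{n,R}$ satisfies*

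$$\|v-u^*\|_{L^2(\Omega)}^2\le C\Big[\mathcal J^M(v)+R^2\big(M_r^{-\gamma}+\sqrt{\vartheta/M_b}\big)\Big].$$

*(A priori estimate.) If $\hat v\in\mathfrak N_{n,R}$ is measurably chosen and $\mathcal J^M(\hat v)\le\inf_{\mathfrak N_{n,R}}\mathcal J^M+\epsilon$, then*

$$\mathbb E\|\hat v-u^*\|_{L^2(\Omega)}^2\le C\Big[\inf_{\mathfrak N_{n,R}}\mathcal J+\epsilon+R^2\big(M_r^{-\gamma}+M_b^{-1/2}\big)\Big].$$

*Proof.* By scaling, take $R=1$. Set $\eta=M_r^{-1/(154d)}$ and $h=\eta^{11}$. For large $C_*$, Proposition 4.1 applies and $n^4\eta$ is as small as we need. Write $\mathcal E=Av-f$ and $\zeta=\mathcal G\mathcal E$. By (F1),

$$v-u^*=\zeta+\mathcal P(v-g).\tag{5.1}$$

Neurons with $w_j=0$ do not contribute to $\mathcal E$. For the others, let $H_j=\{w_j\cdot x+b_j=0\}$, and put

$$\Omega_v=\Big\{x\in\Omega:\operatorname{dist}\Big(x,\ \Gamma\cup\bigcup_jH_j\Big)>h^2\Big\}.$$

*Step 1: The residual away from the hyperplanes.* Partition $\mathbb R^d$ into cubes of side $h^7$, which have volume $M_r^{-1/2}$. By Chernoff's bound, with probability at least $1-e^{-c\sqrt{M_r}}$, each cube contained in $\Omega$ receives at least half its expected number of points. This event does not depend on $v$.

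A cube meeting $\Omega_v$ lies in $\Omega$. By (2.4), $|\nabla\mathcal E|\le Ch^{-6}$ on it, so $\mathcal E$ oscillates there by at most $Ch$. Summing over these cubes gives

$$\|\mathcal E\|_{L^2(\Omega_v)}^2\le C\mathcal J^M(v)+Ch^2.\tag{5.2}$$

*Step 2: A smooth dual function.* Since $\zeta=v-\mathcal Pv-\mathcal Gf$, we have $\|\zeta\|_\infty\le C$. Put $\phi=\mathcal G\zeta$. By (F1), (F2) and (2.3),

$$\|\zeta\|_{L^2}^2=\int_\Omega\mathcal E\phi,\qquad\|\phi\|_{L^2}\le C\|\zeta\|_{L^2},\qquad\|\phi\|_{C^{0,\alpha/2}}\le C_1.$$

The function $\operatorname{sgn}(\phi)\big(|\phi|-C_1(3\sqrt\eta)^{\alpha/2}\big)_+$ vanishes within distance $3\sqrt\eta$ of $\Gamma$. Convolve it with $J=\lfloor\eta^{-1/4}\rfloor$ copies of a standard mollifier of radius $\sqrt\eta/J$, and call the result $\varphi$.

The support of $\varphi$ has distance at least $2\sqrt\eta$ from $\Gamma$. Its directional derivatives of order $k\le J$ are bounded by $C_1(CJ/\sqrt\eta)^k\le C_1\eta^{-k}$. Furthermore, $\|\phi-\varphi\|_\infty\le C\eta^{\alpha/4}$ and $\|\varphi\|_{C^{0,\alpha/2}}\le C_1$.

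Since $\alpha<2$, we can fix $\kappa\in(\beta,\alpha/2)$. Interpolation gives $\|\phi-\varphi\|_{C^{0,\kappa}}\le C\eta^{\gamma_1}$, where $\gamma_1=\alpha/4-\kappa/2>0$. Apply (2.5) to each neuron on the lines parallel to its weight vector. This yields

$$\Big|\int_\Omega\mathcal E(\phi-\varphi)\Big|\le C\eta^{\gamma_1}.\tag{5.3}$$

*Step 3: Reduction to lines.* A union bound on the sphere provides a unit vector $e$ with $|e\cdot w_j|\ge c|w_j|/n$ for all $j$. On a line $\mathcal L$ parallel to $e$, the ridge formula and the oddness of $\sigma$ give

$$Av=\sum_j\tilde a_jA_1\sigma_j,\qquad|\tilde a_j|=|a_j|\Big(\frac{|w_j|}{|e\cdot w_j|}\Big)^\alpha\le Cn^2|a_j|.$$

Here $\sigma_j$ is centered at $\mathcal L\cap H_j$. Apply Proposition 4.1 to the restriction of $\varphi/C_1$ to $\mathcal L$. The resulting set $W$ lies in $\Omega_v$, because $ch/n>h^2$ and $2\sqrt\eta-\eta>h^2$. Hence

$$\Big|\int_{\mathcal L}\mathcal E\varphi\Big|\le\|\mathcal E\|_{L^2(\mathcal L\cap\Omega_v)}\big(\|\varphi\|_{L^2(\mathcal L)}+C\eta\big)+Cn^2\eta.$$

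Integrate over the lines meeting $\Omega$ and use (5.3). We obtain

$$\|\zeta\|_{L^2}^2\le C\|\mathcal E\|_{L^2(\Omega_v)}\big(\|\zeta\|_{L^2}+\eta^{\gamma_1}\big)+C\eta^{\gamma_1}.$$

Young's inequality and (5.2) now give

$$\|\zeta\|_{L^2}^2\le C\mathcal J^M(v)+CM_r^{-\gamma},\qquad\gamma=\gamma_1/(154d).\tag{5.4}$$

*Step 4: The exterior term.* We have $\sigma(t)=\frac12\int\operatorname{sgn}(t-u)\sigma'(u)\,du$, and half-spaces have VC dimension $d+1$. The networks themselves therefore have Rademacher complexity at most $CM_b^{-1/2}$, uniformly in $n$. Since $v-g$ is bounded, contraction and the bounded differences inequality (Wainwright, 2019, Chapters 4 and 5) give

$$\|v-g\|_{L^2_{\rho_b}}^2\le\mathcal J^M(v)+C\sqrt{\vartheta/M_b}\quad\text{for all }v\in\mathfrak N_{n,1},$$

with probability at least $1-e^{-\vartheta}$. Together with (5.1), (5.4) and (2.3), this proves the a posteriori estimate.

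For the a priori estimate, integrate the exterior tail bound in $\vartheta$. Use $\|\hat v-u^*\|_\infty\le C$ on the exceptional event of Step 1, and $\mathbb E\inf\mathcal J^M\le\inf\mathcal J$. ∎

### 5.2 Convergence

**Theorem 5.2 (Convergence and sharpness).** *Fix $R>0$, and let $M_r=M_r(n)$ and $M_b=M_b(n)$ tend to infinity.*

*(a) Suppose that $\log M_r\ge C_*\ell(n)$ and the points are random. For all Lipschitz $f$ and bounded $g$, every measurable sequence $v_n\in\mathfrak N_{n,R}$ with $\mathcal J^M(v_n)\to0$ in probability converges to $u^*$ in $L^2(\Omega)$ in probability. In particular, quasi-minimizers converge whenever $\inf_{\mathfrak N_{n,R}}\mathcal J\to0$.*

*(b) Suppose that $\log M_r=o(\sqrt n)$ and $f=g=0$. For every choice of points, there are quasi-minimizers $v_n\in\mathfrak N_{n,R}$ with $\mathcal J^M(v_n)\to0$ that converge uniformly to a nonzero function in $C_c^\infty(\Omega)$.*

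*Thus the order $\sqrt n$ of $\log M_r$ is sharp for arctan networks.*

*Proof.* Part (a) follows from Theorem 5.1, after enlarging $R$ in the a posteriori estimate to bound the data, and from $\mathbb E\inf\mathcal J^M\le\inf\mathcal J$. For (b), scale a nonzero $U$ so that Theorem 3.1 holds with $R_U\le R$. For each fixed $\epsilon$, we eventually have $C_{U,\epsilon}\log^2M_r\le n$. Let $\epsilon$ tend to zero sufficiently slowly. ∎

**Remark 5.3 (Other orders).** For $0<\alpha<1$, facts (F1) and (F2), estimates (2.3) and (2.4), and Steps 1 and 4 remain valid. Since $|\Omega\setminus\Omega_v|\le Cnh^2$ and $\operatorname{dist}(\cdot,H_j)^{-\alpha}$ is now integrable,

$$\int_{\Omega\setminus\Omega_v}|\mathcal E|\le C(nh^2)^{1-\alpha}.$$

We can therefore estimate $\int\mathcal E\phi$ directly. Theorem 5.1 then holds as soon as $M_r\ge(n+1)^C$.

For $A=-\Delta$, the step mechanism of Doumèche et al. (2025) gives the two estimates of Theorem 3.1 with $n$ independent of $M_r$. Take $V_\omega=U_\omega$ and $\nu=0$ in its proof. The sampling error in the first line of (3.1) is uniform in $\delta$, and the sampled hyperplanes almost surely miss the collocation points. Now let $\delta\to0$ and use $\delta^{-2}\sigma''(t/\delta)\to0$ for $t\ne0$.

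## 6. Conclusion and Discussions

For the fractional Laplacian of order $1<\alpha<2$, discrete RM over two-layer arctan or tanh networks with bounded outer weights can converge without the compatibility assumption. It then needs at least root-exponentially many interior points, and for arctan this many suffice.

For tanh, the necessary order of $\log M_r$ lies between $\sqrt n$ and $n\log n$. The derivative of an arctan neuron has one pole in the upper half-plane, so one prescribed zero makes a corrector invisible to it. The derivative of a tanh neuron has infinitely many, and we do not know how to treat it at the same cost. Deeper networks and operators with drift also remain open.

## Appendix A. Proof of Lemma 4.2

*Choice of scale.* Put $\rho_j=|z_j|$ and

$$\pi_j(z)=\frac{(z-z_j)(z+\bar z_j)}{(z+i\rho_j)^2}=\frac{z^2-2i(\operatorname{Im}z_j)z-\rho_j^2}{z^2+2i\rho_jz-\rho_j^2},\qquad\Pi=\prod_{j=1}^N\pi_j.$$

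We have $|\pi_j|\le1$ on $\mathbb R$, and hence on $\mathbb C_+$. For $u>0$, the value $\pi_j(iu)$ is real and at least $(u-\rho_j)^2/(u+\rho_j)^2$. Therefore

$$\int_0^\infty-\log\Pi(iu)\,\frac{du}u\le2N\int_0^\infty\log\frac{u+1}{|u-1|}\,\frac{du}u=\pi^2N.$$

For some $y=2^l\Lambda r$ with $0\le l\le\log_2\Lambda$, the integral over $[y,2y]$ is at most $\pi^2N/\log_2\Lambda$. By scaling, we may assume $y=1$. Markov's inequality then gives a set $E\subset[1,2]$ with $|E|\ge1/2$ on which

$$\Pi(iu)\ge e^{-CN/\log\Lambda}.\tag{A.1}$$

*The corrector.* For $a\in\mathbb C^K$, define

$$F_0(z)=\Pi(z)\frac{(-iz)^{2K}}{(1-iz)^{4K}}\sum_{l=0}^{K-1}a_l\Big(\frac iz\Big)^l,\qquad\psi(t)=c_\beta\int_0^\infty F_0(t+iu)u^{\beta-1}du,$$

where $c_\beta^{-1}=\int_0^\infty e^{-u}u^{\beta-1}du$. Then $F_0(z_j)=0$.

Let $z\in\overline{\mathbb C_+}\setminus\{0\}$ and $|w-z|\le|z|/(4N+4)$. We have $|w+i\rho_j|\ge\frac34\max(|z|,\rho_j)$, which implies $|\pi_j'(w)|\le C/|z|$. Hence $|\Pi(w)|\le(1+C/(N+1))^N\le C$. Cauchy's estimate on this disc gives

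$$|F_0^{(k)}(z)|\le(K(N+1))^{CK}|a|\min\big(|z|^{K+1-k},|z|^{-2K}\big),\qquad0\le k\le K.\tag{A.2}$$

In particular, $\hat F_0$ is bounded, integrable and supported in $[0,\infty)$. Thus $\hat\psi=\xi^{-\beta}\hat F_0$ and $T\psi=iF_0$. Take $F=iF_0$. Then (A.2) implies (4.1) and (4.2), with $(K(N+1))^{CK}|a|$ in place of $Q$. It remains to choose and bound $a$.

*The Taylor coefficients.* Integrate by parts $k$ times. The boundary terms vanish by (A.2), so for $k<K$,

$$\psi^{(k)}(0)=c_\beta\,i^{-k}(1-\beta)(2-\beta)\cdots(k-\beta)\,(Ha)_k,$$

where

$$H_{kl}=\int_0^\infty\Pi(iu)\,\frac{u^{2K+\beta-1-k-l}}{(1+u)^{4K}}\,du.$$

The product $(1-\beta)\cdots(k-\beta)$ is at least $1-\beta=2-\alpha>0$. For the local operator, $\alpha=2$, it would vanish for every $k\ge1$.

The matrix $H$ is real and symmetric. By (A.1),

$$a^*Ha\ge3^{-4K}e^{-CN/\log\Lambda}\,I,\qquad I=\int_E\Big|\sum_la_lu^{K-1-l}\Big|^2du.$$

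The polynomial in this integral has modulus at most $2\sqrt I$ on a subset of $E$ of measure at least $1/4$. That subset contains $K$ points with mutual distances at least $1/(8K)$. Lagrange interpolation at these points gives $|a|\le K^{CK}\sqrt I$. Hence

$$\|H^{-1}\|\le K^{CK}e^{CN/\log\Lambda}.$$

Any prescribed values $\psi^{(k)}(0)=p_k$ with $|p_k|\le1$ are therefore attained with $|a|\le K^{CK}e^{CN/\log\Lambda}$. ∎
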